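# A short proof of the semidefinite characterization of sum of squares cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp, Collado and Alizadeh showed that the sums of squares with respect to any bilinear mapping of finite dimensional real spaces form an explicit linear image of the cone of positive semidefinite matrices. We give a short, self-contained proof of this theorem in full generality. The usual proofs quote the decomposition of a positive semidefinite matrix into rank one terms, a statement equivalent to the theorem. Here the squares are read off from a longest orthonormal list, by applying the classical argument for Parseval's identity directly to a possibly degenerate form. The proof uses no eigenvalues, Schur complements or quotient spaces, and singular matrices need no separate treatment.

## 1 Introduction

*Sum of squares* (SOS) constraints are useful in optimization because they can be rewritten as semidefinite constraints. For polynomials this is the Gram matrix method of Choi, Lam and Reznick [1], and Nesterov [7] established it for all finite dimensional spaces of real valued functions. Faybusovich [4] carried Nesterov's construction over to symmetric bilinear mappings. Papp, Collado and Alizadeh [9, Theorem 1] treat an arbitrary bilinear mapping $\diamond\colon A\times A\to B$ of finite dimensional real spaces; see also [8]. Their theorem is the subject of this paper.

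The standard proof has two parts. The first is the observation that squaring is a linear function of the matrix $yy^\top$, where $y$ is the coordinate vector of the element being squared. In tensor notation, as in Scheiderer [10, Section 3], this takes one line. The second is the statement

$$
\text{every real positive semidefinite matrix is a finite sum of matrices } yy^\top. \tag{1}
$$

All of the difficulty lies in (1). Indeed, (1) is the special case of the theorem in which $A=\mathbb R^m$ and $a\diamond b=ab^\top$, so a proof that quotes it is quoting an equivalent result. The proofs in [9] and [3, Proposition 1.2] obtain (1) from the spectral theorem, and [10, §2.2] appeals to the diagonalization of symmetric matrices. One can also use symmetric elimination [2, 6], or factor out the kernel and apply the Gram–Schmidt process.

In this paper we prove the theorem without any of these tools. The idea comes from the textbook proof that a maximal orthonormal set satisfies Parseval's identity; see, for example, Halmos [5]. That proof shows that a residual vector is zero, which can fail for a degenerate form. However, we only need the residual to have *length* zero, and maximality gives this whether or not the form is degenerate.

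Both the linearization and the maximality argument are classical, and we claim neither as new. Our contribution is their combination into a complete proof with fewer steps. Section 2 gives the proof, and Section 2.2 lists the steps that it removes from each of the other routes.

## 2 Semidefinite Characterization via Orthonormal Lists

Let $A$ and $B$ be real vector spaces of finite dimension, and let $\diamond\colon A\times A\to B$ be bilinear. Nothing else is assumed about $\diamond$. Its SOS cone is

$$
\Sigma=\Big\{\sum_{k=1}^N a_k\diamond a_k \;\Big|\; N\ge 1,\ a_1,\dots,a_N\in A\Big\}.
$$

Since $0=0\diamond 0\in\Sigma$, we may also allow the empty sum. A real matrix $Y$ is *positive semidefinite*, written $Y\succcurlyeq0$, if it is symmetric and $x^\top Yx\ge0$ for all $x$.

Fix a basis $e_1,\dots,e_m$ of $A$ and a basis $v_1,\dots,v_n$ of a space $B'\supseteq B$. We identify $\sum_\ell u_\ell v_\ell\in B'$ with $u\in\mathbb R^n$. The operator $\Lambda\colon\mathbb R^n\to\mathbb R^{m\times m}$ of [9], and its adjoint for the entrywise inner products, are then

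$$
\Lambda(w)_{ij}=\langle w,\,e_i\diamond e_j\rangle,
\qquad
\Lambda^*(Y)=\sum_{i,j}Y_{ij}\,(e_i\diamond e_j).
$$

By bilinearity,

$$
\Lambda^*(yy^\top)=a\diamond a\qquad\text{whenever } a=\sum_i y_ie_i. \tag{2}
$$

**Theorem 1** ([9, Theorem 1])**.** *A vector $u\in\mathbb R^n$ belongs to $\Sigma$ if and only if $u=\Lambda^*(Y)$ for some $m\times m$ matrix $Y\succcurlyeq0$.*

*Proof.* By (2), $\Sigma$ is the image under $\Lambda^*$ of the finite sums of matrices $yy^\top$. These sums are positive semidefinite, because $x^\top yy^\top x=(x^\top y)^2$. It remains to write a given $Y\succcurlyeq0$ as such a sum.

Put $[x,z]=x^\top Yz$. Choose a longest list $q_1,\dots,q_r\in\mathbb R^m$, possibly empty, with $[q_j,q_k]=\delta_{jk}$. There is a longest one, because $[\sum_k c_kq_k,q_j]=c_j$ shows that every such list is linearly independent.

For any $x\in\mathbb R^m$, the vector $z=x-\sum_k[x,q_k]\,q_k$ satisfies $[z,q_k]=0$ for all $k$. If $[z,z]$ were positive, we could append $z/\sqrt{[z,z]}$ to the list. As $Y\succcurlyeq 0$, it follows that

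$$
0=[z,z]=[z,x]=x^\top Yx-\sum_{k=1}^r(x^\top Yq_k)^2. \tag{3}
$$

A symmetric matrix is determined by its quadratic form (evaluate it at the standard unit vectors and their pairwise sums). Hence $Y=\sum_k (Yq_k)(Yq_k)^\top$. □

The proof exhibits the squares:

$$
\Lambda^*(Y)=\sum_{k=1}^r a_k\diamond a_k,\qquad a_k=\sum_{i=1}^m (Yq_k)_i\,e_i. \tag{4}
$$

Any orthonormal list that cannot be extended will serve. Formula (4) also yields the count of squares familiar from the polynomial case [1, 3].

**Corollary 2.** *The least number of squares with sum $u\in\Sigma$ equals the least rank of a matrix $Y\succcurlyeq0$ with $\Lambda^*(Y)=u$. In particular, $\dim A$ squares always suffice.*

*Proof.* By (2), a sum of $N$ squares gives such a matrix of rank at most $N$. Conversely, let $Q$ have columns $q_1,\dots,q_r$. Then $Q^\top YQ=I_r$, so (4) has $r\le\operatorname{rank}Y$ terms. □

In [9], the dual cone $\Sigma^*=\{w\mid\langle w,u\rangle\ge0\ \ \forall\,u\in\Sigma\}$ is computed from Theorem 1 and the self-duality of the semidefinite cone. The standard direct argument needs neither, and we include it for completeness.

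**Theorem 3** ([9, Theorem 2])**.** *A vector $w\in\mathbb R^n$ belongs to $\Sigma^*$ if and only if $\Lambda(w)$ is the sum of a positive semidefinite matrix and a skew-symmetric matrix. For commutative $\diamond$, the condition is $\Lambda(w)\succcurlyeq0$.*

*Proof.* Write $\Lambda(w)=S+K$ in the unique way with $S$ symmetric and $K$ skew-symmetric. For $a=\sum_iy_ie_i$, identity (2) gives $\langle w,a\diamond a\rangle=y^\top\Lambda(w)y=y^\top Sy$. Thus $w\in\Sigma^*$ exactly when $S\succcurlyeq0$. If $\diamond$ is commutative, then $K=0$. □

### 2.1 Examples

In both examples $A$ has the basis $1,t,t^2$, and $\diamond$ is multiplication of polynomials.

**Example 1.** (A singular matrix.) The polynomial $t^2-2t^3+t^4$ equals $\Lambda^*(Y)$ for

$$
Y=\begin{pmatrix}0&0&0\\0&1&-1\\0&-1&1\end{pmatrix}.
$$

Take $q_1=(0,1,0)^\top$. If $[z,q_1]=z_2-z_3$ vanishes, then so does $[z,z]=(z_2-z_3)^2$. The list therefore cannot be extended, and (4) returns $(t-t^2)^2$. The residuals $z$ fill a plane here, so they need not be zero, but (3) holds all the same.

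**Example 2.** The polynomial $p=2+2t+2t^2+2t^3+t^4$ equals $\Lambda^*(Y)$ for

$$
Y=\begin{pmatrix}2&1&0\\1&2&1\\0&1&1\end{pmatrix}.
$$

The list $(1,-1,1)^\top$, $(0,1,-1)^\top$, $(0,0,1)^\top$ is orthonormal for $[\cdot,\cdot]$, and (4) gives

$$
p=1^2+(1+t)^2+(t+t^2)^2.
$$

The eigenvalues of $Y$ are the roots of $s^3-5s^2+6s-1$. This cubic has no rational root, so each eigenvalue has degree three over $\mathbb Q$.

### 2.2 Comparison with other proofs

The proofs of Theorem 1 known to us all share identity (2), and differ in how they reach (1). When that part is written out, they require the following steps.

1. (Spectral decomposition.) One shows that a real eigenvector exists and that its orthogonal complement is invariant. One then applies induction and checks the signs of the eigenvalues.

   This uses strictly more about the real numbers than our proof does. The proof of Theorem 1 is valid word for word over any ordered field whose positive elements are squares, a generality already known for the Gram matrix method [11, Theorem 2.6.1]. The real constructible numbers form such a field. Their degrees over $\mathbb Q$ are powers of two, so the matrix of Example 2 has no eigenvalue in that field.

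2. (Symmetric elimination: Lagrange, Cholesky, Wedderburn.) One finds a positive pivot, or shows that a zero diagonal entry forces a zero row. One subtracts a rank one matrix, proves that the remainder is again positive semidefinite, and proves that its order or rank has dropped. Induction then applies to the remainder.

   Our proof keeps $Y$ fixed. No remainder has to be shown semidefinite or smaller, and semidefiniteness is used once, to get $[z,z]\ge0$. This route is the closest to ours: building the list one vector at a time amounts to rank one reduction [2]. Passing directly to the finished list is what makes the intermediate verifications unnecessary.

3. (Diagonalization by congruence.) One finds a vector of nonzero length, splits the space into its span and its orthogonal complement, and obtains an orthogonal basis by induction. One then rescales, checks the signs, and inverts the change of basis.

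   Our list is never completed to a basis, and no matrix is inverted.

4. (Passage to a Euclidean space.) One proves, usually by the Cauchy–Schwarz inequality, that the vectors of length zero form the kernel of $Y$. One checks that the form induces an inner product on the quotient, constructs an orthonormal basis there, and expands in it.

   Our proof keeps only the residual computation from this route. It never needs to know that the vectors of length zero form a subspace.

In place of these steps, the proof of Theorem 1 has one extremal choice and the computation (3). Its only other inputs are that $\mathbb R^m$ contains at most $m$ linearly independent vectors, that positive numbers have square roots, and that a quadratic form determines its symmetric matrix.

## 3 Conclusion

For every bilinear mapping of finite dimensional real spaces, the semidefinite characterization of the SOS cone follows from Parseval's identity for a possibly degenerate form, and that identity takes a few lines to prove from the definitions. Compared with the proof in [9], this removes the spectral theorem altogether. Compared with the elementary factorization arguments the saving is smaller, and consists of the verifications listed in Section 2.2.

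## References

[1] M. D. Choi, T. Y. Lam, and B. Reznick, *Sums of squares of real polynomials*, Proceedings of Symposia in Pure Mathematics **58**, Part 2, American Mathematical Society, 1995, pp. 103–126.

[2] M. T. Chu, R. E. Funderlic, and G. H. Golub, *A rank-one reduction formula and its applications to matrix factorizations*, SIAM Review **37** (1995), 512–530.

[3] L. Chua, D. Plaumann, R. Sinn, and C. Vinzant, *Gram spectrahedra*, arXiv:1608.00234, 2016.

[4] L. Faybusovich, *On Nesterov's approach to semi-infinite programming*, Acta Applicandae Mathematicae **74** (2002), 195–215.

[5] P. R. Halmos, *Finite-dimensional vector spaces*, 2nd ed., Van Nostrand, 1958.

[6] N. J. Higham, *Cholesky factorization*, WIREs Computational Statistics **1** (2009), 251–254.

[7] Yu. Nesterov, *Squared functional systems and optimization problems*, High Performance Optimization, Kluwer, 2000, pp. 405–440.

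[8] D. Papp and F. Alizadeh, *Semidefinite characterization of sum-of-squares cones in algebras*, SIAM Journal on Optimization **23** (2013), 1398–1423.

[9] D. Papp, R. A. Collado, and F. Alizadeh, *Extension of the semidefinite characterization of sum of squares functional systems to algebraic structures*, RUTCOR Research Report RRR 27–2009, Rutgers University, 2009.

[10] C. Scheiderer, *Extreme points of Gram spectrahedra of binary forms*, arXiv:1802.05513, 2018.

[11] M. Schweighofer, *Real algebraic geometry, positivity and convexity*, arXiv:2205.04211, 2022.
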